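# OPTIMAL VARIANCE REDUCTION IN MULTIVARIATE KERNEL SMOOTHING

Claude

*Autonomous unpublished manuscript*

We determine how far the variance of a linear smoother can be reduced when the norm of its bias may grow by at most a factor $1/(1-\eta)$, at every regression function. Under homoscedastic normal errors, an explicit modification has the least maximal variance among all such estimators. Consider local linear, Nadaraya–Watson or nearest neighbor smoothing in $d$ dimensions, with a nonnegative, symmetric, compactly supported kernel and a regular design. Then the ratio of the new to the old total variance converges to a design-free limit that is at most
$$r_d=\{2e^2\log(1/\eta)/d\}^{d/2}.$$
The constant $2e^2$ is sharp as $d\to\infty$. Density estimation admits a finite sample version. If $\eta<1/2$ and $r_d<1$, any nonnegative kernel estimator based on $n$ observations is matched by an estimator based on $\lceil nr_d/(1-r_d)\rceil$ observations, up to a factor $1/(1-2\eta)$ in mean integrated squared error, at every square integrable density. Finally, for Lipschitz regression with uniform design and normal errors, we find the asymptotic minimax $L_2$ constant to first order as $d\to\infty$. The best local averaging rule then has efficiency about $36.3/d$.

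**1. Introduction.** Cheng, Peng and Wu [7] showed that a linear combination of local linear estimates at nearby points can have as little as $5/16$ of the original asymptotic variance and the same asymptotic bias. Product versions give a factor that is exponential in the dimension [6]. What these constructions preserve is the leading bias term at each fixed smooth function. Such comparisons need not hold uniformly, and they can yield arbitrarily large apparent gains; see Brown, Low and Zhao [4]. This leaves the underlying question open. How much of the variance of a kernel smoother can be removed if the bias must stay essentially unchanged at every function?

We answer this question for integrated and design-averaged squared error. In high dimensions almost all of the variance can be removed.

- First, for any linear smoother and any design, we identify the least variance compatible with a given tolerance on the bias. Under normal errors no nonlinear estimator does better.
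- Second, for every nonnegative kernel the fraction of the variance that remains is at most $(C_\eta/d)^{d/2}$, and we find the best constant $C_\eta$ as $d\to\infty$. The new estimator has nearly the bias of bandwidth $h$ and the variance of a bandwidth of order $\sqrt d\,h$. No smoothness of the target function is used.
- Third, in density estimation the reduction converts into a saving of observations at every sample size. In large samples and for bounded densities, one automatic estimator obtains this saving against the best spherically symmetric nonnegative kernel and bandwidth.
- Fourth, the loss is shared by all local averaging rules in the sense of Stone [21]. Over Lipschitz functions their best minimax efficiency tends to zero like $1/d$, with an explicit constant.

Fan [13] and Fan, Gasser, Gijbels, Brockmann and Engel [14] proved that local linear smoothing with the Epanechnikov kernel is minimax among linear estimators at a single point. Our results do not contradict theirs, because our loss averages over locations. For integrated loss, exact minimax constants are known for ellipsoids [18]. For Lipschitz balls they are known under the supremum norm [15], but to our knowledge not under $L_2$ loss. We obtain the $L_2$ constant in the limit $d\to\infty$, not for fixed $d$.

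Several earlier ideas enter the work. Cohen [9] improved asymmetric linear estimators without changing the norm of their bias, and Cline [8] characterized admissible kernels through their Fourier transforms. Theorem 1 combines Cohen's symmetrization with Pinsker's filter [18], and we claim little novelty for it. The main point is the size of the resulting reduction. It follows from Beckner's inequality [2], applied much as Bobkov and Chistyakov [3] applied it to Rényi entropies.

Band-limited kernels are classical [11], but their known advantage comes from extra smoothness of the target. Low [16] and Derumigny and Schmidt-Hieber [12] bound the variance in terms of the worst-case bias over a class, whereas we constrain the bias function by function. Young, Shah and Samworth [22] reduce variance by adapting to nonnormal errors. The present gain occurs under normal errors as well.

The estimators are defined in Section 2 and the main results are stated in Section 3. Section 4 treats implementation, Section 5 gives numerical values and Section 6 discusses scope. Section 7 contains the proofs.

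## 2. Methodology.

Throughout, $\eta\in(0,1)$ is the bias tolerance and $\lambda=1/(1-\eta)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L_p$ norm. The Fourier transform is $\varphi_K(\xi)=\int K(u)e^{-2\pi i\xi\cdot u}\,du$. The unit ball of $\mathbb R^d$ has volume $v_d$, and $d\,v_d^{2/d}\to2\pi e$.

2.1. *Regression.* Let
$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad i=1,\ldots,n,$$
where the $X_i\in\mathbb R^d$ are distinct. The errors are independent of each other and of the design, with mean zero and variance one. Put $\mathbf m=(m(X_1),\ldots,m(X_n))^T$. A linear smoother has fitted values $SY$, where the matrix $S$ depends only on the design. Given the design, its bias has norm $|(I-S)\mathbf m|$ and its total variance is $\sigma^2\|S\|_F^2$.

Let $s_1,\ldots,s_n$ be the singular values of $I-S$, with orthonormal right singular vectors $u_1,\ldots,u_n$. The variance reduced estimator is $S_\eta Y$, where
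$$S_\eta=\sum_{i=1}^n(1-\lambda s_i)_+\,u_iu_i^T.\tag{2.1}$$
Its total variance is $\sigma^2V(S)$, where $V(S)=\sum_i(1-\lambda s_i)_+^2$.

2.2. *Density estimation.* Let $X_1,\ldots,X_n$ be a sample from a density $f\in L_2(\mathbb R^d)$. For $K\in L_2$, with the bandwidth absorbed into $K$, put $\widehat f(x)=n^{-1}\sum_iK(x-X_i)$. By Plancherel's theorem its mean integrated squared error is
$$\mathrm{MISE}_n(K,f)=\int|1-\varphi_K|^2|\varphi_f|^2+\frac1n\int|\varphi_K|^2(1-|\varphi_f|^2).\tag{2.2}$$
For $K\in L_1\cap L_2$, define the real kernel $K^\eta$ by
$$\varphi_{K^\eta}=\varphi_K\,1\{|\varphi_K|>\eta\}.$$
The corresponding estimator is $\int a(u)\widehat f(x-u)\,du$, where $\varphi_a=1\{|\varphi_K|>\eta\}$. As in [7], it is a fixed linear combination of values of the preliminary estimator, and it needs no pilot estimate.

2.3. *Variance factors.* For $K\in L_1\cap L_2$ with $\int K=1$, put
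$$\rho(K,\eta)=\frac{\int(1-\lambda|1-\varphi_K|)_+^2}{\int|\varphi_K|^2},\qquad r(K,\eta)=\frac{\int_{\{|\varphi_K|>\eta\}}|\varphi_K|^2}{\int|\varphi_K|^2}.$$
Neither quantity depends on the bandwidth or bandwidth matrix. The function $(1-\lambda|1-z|)_+$ is at most $|z|$ and vanishes for $|z|\le\eta$. Also, $\varphi_K$ is continuous, equals one at the origin and tends to zero at infinity. Hence $0<\rho(K,\eta)\le r(K,\eta)<1$.

## 3. Theoretical results.

3.1. *The least attainable variance.* In Theorem 1 the design is fixed and $S$ is arbitrary.

THEOREM 1. (a) *For every $\mathbf m\in\mathbb R^n$, $|(I-S_\eta)\mathbf m|\le\lambda|(I-S)\mathbf m|$.*

(b) *If the errors are normal, every estimator $T$, linear or not, satisfies*
$$\sup_{\mathbf m\in\mathbb R^n}\big\{\mathrm E|T-\mathbf m|^2-\lambda^2|(I-S)\mathbf m|^2\big\}\ge\sigma^2V(S).$$
*In particular, if $|\mathrm ET-\mathbf m|\le\lambda|(I-S)\mathbf m|$ for all $\mathbf m$, then $\sup_{\mathbf m}\mathrm E|T-\mathrm ET|^2\ge\sigma^2V(S)$.*

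Thus $V(S)/\|S\|_F^2$ is the best possible variance ratio. We evaluate it under the following conditions.

ASSUMPTION $(C_f)$. The $X_i$ are independent with density $f$. This density is continuous and positive on a compact convex set $D$ with nonempty interior, and vanishes elsewhere.

ASSUMPTION $(C_S)$. The smoother is one of the following.

1. A local polynomial fit of fixed degree, with $h\to0$ and $nh^d/\log n\to\infty$. Its weight function $W\ge0$ is bounded, compactly supported and bounded away from zero near the origin. Here $K$ is the equivalent kernel $e_1^T(\int UU^TW)^{-1}U(u)W(u)$, where $U$ is the vector of monomials, with first entry $1$.
2. The $k$-nearest neighbor average, with $k/n\to0$ and $k/\log n\to\infty$. Here $K$ is the uniform density on the centered ball of volume one.

For the Nadaraya–Watson estimator, and for the local linear estimator with symmetric $W$, the kernel $K=W/\int W$ is a probability density.

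THEOREM 2. *Fix $d$ and $\eta$, and assume $(C_f)$ and $(C_S)$. Then $V(S)/\|S\|_F^2\to\rho(K,\eta)$ in probability as $n\to\infty$.*

THEOREM 3. (a) *For every $d$ and every $K\in L_1\cap L_2(\mathbb R^d)$ with $\int K=1$,*
$$\rho(K,\eta)\le r(K,\eta)\le\Big\{\frac{2e^2\log(\|K\|_1/\eta)}{d}\Big\}^{d/2}.\tag{3.1}$$
*For $K\ge0$ the right-hand side is $r_d=\{2e^2\log(1/\eta)/d\}^{d/2}$.*

(b) *If $K_d$ is the spherical Epanechnikov kernel and $\eta$ is fixed, then*
$$d\,\rho(K_d,\eta)^{2/d}\to2e^2\log(1/\eta)\qquad\text{as }d\to\infty.$$

REMARK 1. The limiting reduction is the same for all regression functions, all error distributions and all designs satisfying $(C_f)$. This is the uniformity sought in [7]. Here the bias guarantee is uniform too, and it holds at every sample size.

REMARK 2. Some tolerance is necessary in general. If $K\ge0$ and $\varphi_K\ge0$, then $\rho(K,\eta)\to1$ as $\eta\to0$. In high dimensions very little is needed: $r_d^{1/d}\to0$ whenever $\log(1/\eta)=o(d)$.

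REMARK 3. One could spend the tolerance on a larger bandwidth instead. For the normal kernel, multiplying $h^2$ by $\lambda$ gives the variance factor $(1-\eta)^{d/2}$. By contrast, the base of the power in (3.1) tends to zero with $d$.

3.2. *Sample size in density estimation.* The next result involves no asymptotics.

THEOREM 4. *Let $K$ be a square integrable probability density, $0<\eta<1/2$ and $r=r(K,\eta)\le r_d$. For every square integrable density $f$,*
$$\|K^\eta*f-K*f\|_2\le\frac{\eta}{1-\eta}\,\|K*f-f\|_2.\tag{3.2}$$
*Moreover, for all positive integers $n$ and $N$ with $N\ge nr/(1-r)$,*
$$\mathrm{MISE}_N(K^\eta,f)\le\frac{\mathrm{MISE}_n(K,f)}{1-2\eta}.\tag{3.3}$$

By (3.2), the whole bias function is preserved up to a small relative error, not only its norm.

3.3. *Minimax efficiency of local averaging.* Let the $X_i$ be independent and uniform on $[0,1]^d$. Let the errors be normal, with $\sigma>0$ not depending on $d$. Let $\mathcal L_d$ be the class of functions on the cube with $|m|\le1$ and $|m(x)-m(y)|\le|x-y|$. Put
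$$R_{n,d}=\inf_T\sup_{m\in\mathcal L_d}\mathrm E\int_{[0,1]^d}(T-m)^2,$$
where the infimum is over all estimators.

Let $R^+_{n,d}$ be the same infimum over local averaging rules $T(x)=\sum_iw_i(x)Y_i$. These have weights $w_i(x)\ge0$ with $\sum_iw_i(x)\le1$, which may depend on the design and on external randomization but not on the responses. They include kernel, variable bandwidth, weighted nearest neighbor, partitioning and purely random forest estimators.

THEOREM 5. *In this setting, let $\kappa=\max_{u>0}(1-e^{-u})^2/u=0.4072\ldots$. Then*
$$\lim_{d\to\infty}\ \lim_{n\to\infty}\ d\,n^{2/(d+2)}R_{n,d}=\frac e{2\pi},\tag{3.4}$$
$$\lim_{d\to\infty}\ \lim_{n\to\infty}\ n^{2/(d+2)}R^+_{n,d}=\frac{\kappa}{4\pi e},\tag{3.5}$$
*where each inner limit may be read as either $\liminf$ or $\limsup$.*

The asymptotic minimax efficiency of the best local averaging rule is therefore $\{2e^2/\kappa+o(1)\}/d$, and $2e^2/\kappa=36.28\ldots$.

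## 4. Implementation.

4.1. *Bandwidth selection.* Consider a local linear estimator as in Theorem 2, with symmetric $W$. Suppose that its average squared bias and average variance are asymptotic to $C_1h^4$ and $C_2/(nh^d)$, as is usual for twice continuously differentiable $m$. By Theorems 1 and 2, the corresponding terms for (2.1) are asymptotically at most $\lambda^2C_1h^4$ and $\rho C_2/(nh^d)$, where $\rho=\rho(K,\eta)$.

Given a bandwidth $h_0$ for the original estimator, use
$$h=(\rho/\lambda^2)^{1/(d+4)}h_0.$$
Both terms are then multiplied by at most $\lambda^{2d/(d+4)}\rho^{4/(d+4)}$. By (3.1), the asymptotic relative efficiency is at least
$$\Big\{\frac{(1-\eta)\,d}{2e^2\log(1/\eta)}\Big\}^{2d/(d+4)},$$
which is of order $d^2$. A variance factor of the form $c^d$ would give an efficiency bounded in $d$.

4.2. *An automatic density estimator.* Split a sample of size $N$ into parts of sizes $N_1=N-N_2$ and $N_2=\lceil N/\log N\rceil$. Put $t_j=N^{-1}(1+1/\log N)^j$, and let $M$ be the first index with $t_M\ge N$. For $1\le j\le M$, let $f_j$ be the inverse Fourier transform of the empirical Fourier transform of the first part, restricted to the shell $t_{j-1}<|\xi|\le t_j$. Let $\bar f_j$ be the average of $f_j$ over the second part, and set
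$$f_N^*=\sum_{j=1}^M\bar f_j\,f_j/\|f_j\|_2^2.$$
This is the linear aggregate of Rigollet and Tsybakov [19], applied to frequency blocks. Blockwise estimators are known to mimic kernel oracles that use the same number of observations [5, 20]. Theorem 3 lets us give the oracle $1/r_d$ times as many.

THEOREM 6. *Fix $d\ge2$ and $\eta\in(0,1)$, and put $n=\lfloor N/r_d\rfloor$. For every bounded density $f$,*
$$\limsup_{N\to\infty}\frac{\mathrm E\|f_N^*-f\|_2^2}{\inf_K\mathrm{MISE}_n(K,f)}\le\frac1{(1-\eta)^2},$$
*where the infimum is over all spherically symmetric, square integrable probability densities $K$.*

The estimator $f_N^*$ does not depend on $\eta$, so the conclusion holds for every $\eta$.

4.3. *Computation.* Formula (2.1) needs only the singular vectors of $I-S$ with singular values below $1-\eta$, and these do not depend on the responses. The density estimators can be negative. Taking the positive part does not increase their integrated squared error.

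**5. Numerical values.** For the normal kernel, direct integration gives $r(K,\eta)=P\{\chi_d^2<4\log(1/\eta)\}$. Table 1 evaluates this at $\eta=0.05$ and compares it with the factor in Remark 3.

TABLE 1
*Variance factors for the normal kernel, $\eta=0.05$*

| $d$ | 10 | 20 | 30 | 50 |
|---|---|---|---|---|
| $r(K,\eta)$ | 0.71 | 0.083 | 0.0014 | $6\times10^{-9}$ |
| Larger bandwidth | 0.77 | 0.60 | 0.46 | 0.28 |

For example, take $d=30$, any bandwidth matrix and any square integrable density. By (3.3), the modified estimator with 1,500 observations has at most $1.12$ times the MISE of the normal kernel estimator with one million observations.

**6. Generalizations and limitations.** Positivity of the kernel enters (3.1) only through $\|K\|_1$. Higher-order kernels are therefore equally affected: for fixed $\eta$, the variance factor decays faster than any exponential whenever $\log\|K\|_1=o(d)$. Conversely, a sequence of kernels with $\rho(K,\eta)$ bounded away from zero must have exponentially large $L_1$ norms.

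The universal bound $r_d$ is informative only when $d>2e^2\log(1/\eta)$. In lower dimensions $\rho$ and $r$ should be computed from their definitions. Theorems 2, 5 and 6 let the sample size grow with $d$ fixed, and they do not say how large it must be. All results concern averaged squared error, and no improvement at a prescribed point is claimed.

## 7. Proofs.

PROOF OF THEOREM 1. Put $\theta_i=u_i^T\mathbf m$. Then
$$|(I-S_\eta)\mathbf m|^2=\sum_i\min(1,\lambda s_i)^2\theta_i^2\le\lambda^2\sum_is_i^2\theta_i^2=\lambda^2|(I-S)\mathbf m|^2,$$
which is (a). For (b), give the $\theta_i$ independent $N(0,\tau_i)$ priors. The supremum is at least its prior average, and hence at least
$$\sum_i\Big\{\frac{\sigma^2\tau_i}{\sigma^2+\tau_i}-\lambda^2s_i^2\tau_i\Big\}.$$
The supremum of the $i$th term over $\tau_i\ge0$ is $\sigma^2(1-\lambda s_i)_+^2$. $\square$

PROOF OF THEOREM 2. Put $g(z)=(1-\lambda|1-z|)_+^2$, so that $g(z)=0$ for $|z|\le\eta$. For a normal matrix, $V$ is the sum of $g$ over the eigenvalues. Mirsky's inequality [17] states that the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. It gives
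$$|V(S)^{1/2}-V(S')^{1/2}|\le\lambda\|S-S'\|_F.\tag{7.1}$$
We approximate $S$ by a normal matrix.

*Step 1.* Write $K_t(u)=t^{-d}K(u/t)$. For local polynomials put $b\equiv1$. For nearest neighbors put $h=(k/n)^{1/d}$ and $b=f^{-1/d}$. Define
$$A_{ij}=\frac{K_{hb(X_i)}(X_j-X_i)}{nf(X_i)}.$$
We claim that
$$\|S-A\|_F^2=o_p(h^{-d}).\tag{7.2}$$
For any fixed $C$, Bernstein's inequality and a union bound show that the balls of radius $Ch$ about the $X_i$ contain $O_p(nh^d)$ design points, uniformly in $i$. Only $O_p(nh)$ design points lie within $Ch$ of $\partial D$.

For local polynomials,
$$S_{ij}=(nh^d)^{-1}e_1^TM_i^{-1}U(u_{ij})W(u_{ij}),$$
where $u_{ij}=(X_j-X_i)/h$ and $M_i=(nh^d)^{-1}\sum_j(UU^TW)(u_{ij})$. Bernstein's inequality, applied conditionally on $X_i$, gives
$$\max_i\Big\|M_i-f(X_i)\int_{(D-X_i)/h}UU^TW\Big\|_F=o_p(1).$$
By convexity, each set $(D-x)/h$ with $x\in D$ contains a ball of fixed radius on which $W$ is bounded below. Hence the $M_i^{-1}$ exist with probability tending to one and are uniformly bounded in probability.

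It follows that the entries of $S-A$ are uniformly $O_p\{(nh^d)^{-1}\}$. In rows with $X_i$ farther than $Ch$ from $\partial D$, they are uniformly $o_p\{(nh^d)^{-1}\}$. Each row has $O_p(nh^d)$ nonzero entries, so (7.2) follows.

For nearest neighbors, the $i$th rows of $kS$ and $kA$ are indicators of nested sets, of sizes $k$ and $k_i$ say. The rows of $S$ and $A$ are therefore at squared distance $|k_i-k|/k^2$. Uniformly, $k_i=O_p(k)$ for all rows, and $k_i/k\to1$ in probability for rows farther than $Ch$ from $\partial D$. This again gives (7.2).

*Step 2.* Fix a real function $H\in C_c^\infty(\mathbb R^d)$ and finitely many disjoint cubes $Q\subset D$ of side $\tau$. Let $b_Q$ be the value of $b$ at the center of $Q$. Divide each cube into $\nu^d$ cells of side $\delta=\tau/\nu$, with $\nu$ chosen so that $\delta/h\to0$ and $n\delta^d/\log n\to\infty$. If cell $c$ has center $z_c$ and contains $n_c$ design points, then $n_c/\{nf(z_c)\delta^d\}\to1$ uniformly in probability.

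For cells $c,c'$ of the same cube $Q$, put
$$C^Q_{cc'}=\delta^d\sum_{l\in\mathbb Z^d}H_{hb_Q}(z_{c'}-z_c+\tau l).$$
Set $P_{ij}=C^Q_{cc'}/(n_cn_{c'})^{1/2}$ if $X_i\in c$ and $X_j\in c'$ for such a pair, and $P_{ij}=0$ otherwise. When no cell is empty, $P$ is orthogonally similar to the direct sum of the $C^Q$ and a zero matrix.

Each $C^Q$ is a convolution on $(\mathbb Z/\nu\mathbb Z)^d$, hence normal. By Poisson summation its eigenvalues are
$$\sum_{l\in\mathbb Z^d}\varphi_H\{hb_Q(j/\tau+l/\delta)\}=\varphi_H(hb_Qj/\tau)+o(1),$$
uniformly over $j\in\mathbb Z^d\cap[-\nu/2,\nu/2)^d$. Since $g$ vanishes near zero, only indices with $|hj|$ bounded contribute to $V(P)$. Riemann sums now give, in probability,
$$h^dV(P)\to\sum_Q\tau^db_Q^{-d}\int g(\varphi_H),\qquad h^d\|P\|_F^2\to\sum_Q\tau^db_Q^{-d}\,\|H\|_2^2.\tag{7.3}$$

*Step 3.* Let $P'_{ij}=H_{hb_Q}(X_j-X_i)/\{nf(X_i)\}$ when $X_i\in Q$, and let the remaining rows of $P'$ vanish. Both $P$ and $P'$ have $O_p(nh^d)$ nonzero entries per row, each of size $O_p\{(nh^d)^{-1}\}$. Outside the $O_p(nh)$ rows near the faces of the cubes, their entries differ by $o_p\{(nh^d)^{-1}\}$ uniformly. Thus $\|P-P'\|_F^2=o_p(h^{-d})$.

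Treating diagonal and off-diagonal entries separately,
$$h^d\,\mathrm E\|A-P'\|_F^2\le\frac{\max_Df}{\min_Df}\int_D\Big\|K_{b(x)}-\sum_Q1_Q(x)H_{b_Q}\Big\|_2^2\,dx+O\Big(\frac1{nh^d}\Big).$$
The integral is arbitrarily small when $H$ is close to $K$ in $L_2$ and the cubes are small and nearly fill $D$. Also, $\{\int g(\varphi_H)\}^{1/2}$ is $\lambda$-Lipschitz in $H\in L_2$, by Plancherel's theorem. Combining these facts with (7.1)–(7.3) gives
$$h^dV(S)\to\int_Db^{-d}\int g(\varphi_K),\qquad h^d\|S\|_F^2\to\|K\|_2^2\int_Db^{-d}$$
in probability. The ratio of the limits is $\rho(K,\eta)$. $\square$

PROOF OF THEOREM 3. For $q\ge2$ and $p=q/(q-1)$, Beckner's inequality [2] states that
$$\|\varphi_K\|_q\le(p^{1/p}/q^{1/q})^{d/2}\|K\|_p.$$
Here $p^{q/p}=\{1+1/(q-1)\}^{q-1}\le e$. Hölder's inequality gives $\|K\|_p^q\le\|K\|_1^{q-2}\|K\|_2^2$. Hence, for all $K\in L_1\cap L_2$,
$$\int|\varphi_K|^q\le(e/q)^{d/2}\,\|K\|_1^{q-2}\,\|K\|_2^2.\tag{7.4}$$

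Put $\ell=\log(\|K\|_1/\eta)>0$. On $\{|\varphi_K|>\eta\}$ we have $|\varphi_K|^2\le\eta^{2-q}|\varphi_K|^q$. Therefore
$$r(K,\eta)\le e^{\ell q}(e/q)^{d/2}.$$
If $d\ge4\ell$, the choice $q=d/(2\ell)$ gives (3.1). If $d<4\ell$, the right-hand side of (3.1) exceeds one. This proves (a).

For (b), scale the kernel so that $K_d(u)\propto(d+4-|u|^2)_+$. Then
$$\|K_d\|_2^2=\frac{2(d+2)}{(d+4)\,v_d\,(d+4)^{d/2}}.$$
Each one-dimensional marginal has density proportional to $\{1-t^2/(d+4)\}_+^{(d+1)/2}$, and so converges to the standard normal law. Thus $\varphi_{K_d}(\xi)-\exp(-2\pi^2|\xi|^2)\to0$ uniformly for bounded $|\xi|$.

Fix $0<\ell'<\log(1/\eta)$. On the ball $2\pi^2|\xi|^2\le\ell'$, the function $g(\varphi_{K_d})$ is bounded below by a positive constant for all large $d$. Consequently,
$$\liminf_{d\to\infty}d\,\rho(K_d,\eta)^{2/d}\ge\lim_{d\to\infty}d(d+4)\,v_d^{4/d}\,\frac{\ell'}{2\pi^2}=2e^2\ell'.$$
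Let $\ell'$ increase to $\log(1/\eta)$ and use (a). $\square$

PROOF OF THEOREM 4. Let $E=\{|\varphi_K|>\eta\}$. Off $E$ we have $|\varphi_K|\le\eta\lambda|1-\varphi_K|$, which gives (3.2). Off $E$ we also have
$$|1-\varphi_K|^2-n^{-1}|\varphi_K|^2\ge1-2\,\mathrm{Re}\,\varphi_K\ge1-2\eta.$$
Discarding the variance contribution from $E$ in (2.2) yields
$$\mathrm{MISE}_n(K,f)\ge\int_E|1-\varphi_K|^2|\varphi_f|^2+(1-2\eta)\int_{E^c}|\varphi_f|^2+\frac{(1-r)\|K\|_2^2}{n}.$$
On the other hand,
$$\mathrm{MISE}_N(K^\eta,f)\le\int_E|1-\varphi_K|^2|\varphi_f|^2+\int_{E^c}|\varphi_f|^2+\frac{r\|K\|_2^2}{N}.$$
Comparing the terms one by one proves (3.3). $\square$

The lower bounds in Theorem 5 need priors supported on Lipschitz functions. The next lemma shows that in high dimensions a Gaussian field can be made Lipschitz at almost no cost.

LEMMA 1. *For each $\epsilon\in(0,1)$ there exist $B$ and $d_0$ with the following property. Let $d\ge d_0$ and $\Omega>0$. Let $G$ be a continuous, centered, stationary Gaussian field on $\mathbb R^d$ with variance one and*
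$$\mathrm E\{G(x)-G(y)\}^2\le\Omega^2|x-y|^2/d.\tag{7.5}$$
*Then there is a stationary field $G'$, determined by $G$, that is bounded by $B$, is $(1+\epsilon)\Omega$-Lipschitz and satisfies $\mathrm E\{G'(x)-G(x)\}^2\le\epsilon^2$ for all $x$.*

PROOF. By rescaling, assume $\Omega=1$. Let $G_B$ be $G$ truncated to $[-B,B]$, with $B$ chosen so that $\mathrm E\{G_B(0)-G(0)\}^2\le\epsilon^2/4$. Put
$$G'(x)=\inf_y\{G_B(y)+(1+\epsilon)|x-y|\}.$$
This field is stationary and $(1+\epsilon)$-Lipschitz, and $-B\le G'\le G_B$. By stationarity it suffices to bound the error at $x=0$.

Let $\theta=(1+\epsilon)^{1/2}$ and $t_j=\theta^j\epsilon/8$ for $0\le j\le j_1$, where $j_1$ is the first index with $t_{j_1}\ge2B$. Put $Z_j=\sup_{|y|\le t_j}\{G(0)-G(y)\}$.

We use two standard Gaussian inequalities; see [1], Chapter 2. By (7.5), the increments of $G$ are dominated in variance by those of $y\mapsto d^{-1/2}\zeta\cdot y$, where $\zeta\sim N(0,I_d)$. The Sudakov–Fernique inequality therefore gives $\mathrm EZ_j\le t_jd^{-1/2}\mathrm E|\zeta|\le t_j$. The variables in the supremum have variance at most $t_j^2/d$, so the Borell–TIS inequality gives
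$$P(Z_j>\theta t_j)\le\exp\{-d(\theta-1)^2/2\}.$$

Suppose that $Z_j\le\theta t_j$ for all $j\le j_1$. Then $G_B(0)-G_B(y)$ is at most

- $\epsilon/4$ if $|y|\le t_0$;
- $\theta t_j\le(1+\epsilon)|y|$ if $t_{j-1}<|y|\le t_j$;
- $2B\le|y|$ if $|y|>t_{j_1}$.

Hence $0\le G_B(0)-G'(0)\le\epsilon/4$ on this event. The difference is always at most $2B$, and $j_1$ does not depend on $d$. Its second moment is therefore at most $\epsilon^2/4$ for large $d$. $\square$

Condition (7.5) holds with $\Omega=2\pi J$ if the spectral measure of $G$ is supported in $\{|\xi|\le J\}$ and is invariant under permutations and sign changes of the coordinates. Indeed, $2(1-\cos t)\le t^2$, and the second moment matrix of such a measure is at most $J^2I/d$.

PROOF OF THEOREM 5. Put $a_n=n^{-1/(d+2)}$ and fix a small $\epsilon>0$. In each part we let $n\to\infty$, then $d\to\infty$, and finally $\epsilon\to0$.

Let $\psi_k$, $k\in\{0,1,\ldots\}^d$, be the orthonormal basis of the cube with $\psi_k(x)\propto\prod_j\cos(\pi k_jx_j)$. By integration by parts and Bessel's inequality, the coefficients $\theta_k$ of any $m\in\mathcal L_d$ satisfy
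$$\sum_k\pi^2|k|^2\theta_k^2\le\int|\nabla m|^2\le1.\tag{7.6}$$

*Upper bound in (3.4).* Let $J=(1-\epsilon)v_d^{-1/d}/a_n$. Estimate $\theta_k$ by $n^{-1}\sum_iY_i\psi_k(X_i)$ for $|k|\le2J$, and by zero otherwise. The number of estimated coefficients is asymptotic to $v_dJ^d$, and each has variance at most $(1+\sigma^2)/n$. By (7.6), the squared bias is at most $(2\pi J)^{-2}$. Thus
$$\limsup_n a_n^{-2}R_{n,d}\le(1+\sigma^2)(1-\epsilon)^d+\frac{v_d^{2/d}}{4\pi^2(1-\epsilon)^2}.$$
After multiplication by $d$, the right-hand side tends to $e/\{2\pi(1-\epsilon)^2\}$.

*Lower bound in (3.4).* Let $J=v_d^{-1/d}/a_n$. Let $\chi_1,\ldots,\chi_M$ be the real orthonormal trigonometric functions of period one with frequencies in $\mathbb Z^d\cap\{|\xi|\le J\}$. Then $M\sim a_n^{-d}=na_n^2$. Put $G=M^{-1/2}\sum_j\zeta_j\chi_j$, with independent standard normal $\zeta_j$.

Lemma 1 applies with $\Omega=2\pi J$. Take
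$$m=\gamma G',\qquad\gamma=\{2\pi J(1+\epsilon)\}^{-1}.\tag{7.7}$$
For large $n$, the restriction of $m$ to the cube belongs to $\mathcal L_d$.

The mutual information $\mathcal I$ between $\zeta$ and the data is at most the mean Kullback–Leibler divergence from the model with $m=0$. Hence $\mathcal I\le n\gamma^2B^2/(2\sigma^2)$, and
$$\limsup_n\frac{\mathcal I}{M}\le\frac{B^2v_d^{2/d}}{8\pi^2\sigma^2}=O(1/d).$$
The Gaussian rate distortion bound ([10], Chapter 10) states that every estimator $\widehat\zeta$ satisfies $M^{-1}\mathrm E|\widehat\zeta-\zeta|^2\ge\exp(-2\mathcal I/M)$. Apply it to $\widehat\zeta_j=M^{1/2}\gamma^{-1}\int T\chi_j$. The inequalities of Bessel and Minkowski give
$$\Big\{\mathrm E\int(T-m)^2\Big\}^{1/2}\ge\gamma\{\exp(-\mathcal I/M)-\epsilon\}.$$
Since $d\gamma^2/a_n^2\to e/\{2\pi(1+\epsilon)^2\}$, (3.4) follows.

*Lower bound in (3.5).* Given a local averaging rule, put $k(x,y)=\sum_i\mathrm E\{w_i(x)\mid X_i=y\}$ for $x,y$ in the cube, and $k=0$ elsewhere. By the Jensen and Cauchy–Schwarz inequalities, its risk at $m$ is at least
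$$\int_{[0,1]^d}\Big\{\int k(x,y)m(y)\,dy-m(x)\Big\}^2dx+\frac{\sigma^2}n\iint k^2.$$
Let $K(z)=\int k(x,x+z)\,dx$. Then $\|K\|_1\le1$ and $\|K\|_2^2\le\iint k^2$. Suppose that $m$ is the restriction of a bounded stationary field. Stationarity and Jensen's inequality show that the average risk is at least
$$\mathrm E\Big\{\int Km-m(0)\Big\}^2+\frac{\sigma^2}n\|K\|_2^2.\tag{7.8}$$

Put $a=(1-\epsilon)a_n$. If $\|K\|_2^2>a^{-d}$, then (7.8) exceeds $\sigma^2(1-\epsilon)^{-d}a_n^2$, which suffices for large $d$. Assume therefore that $\|K\|_2^2\le a^{-d}$.

Fix $u>0$ and define $J$ by $\pi a^2J^2=eu$. Let $G$ have the uniform spectral distribution $\mu$ on $\{|\xi|\le J\}$, and define $m$ by (7.7). For $d\ge4u$, (7.4) with $q=d/(2u)$ gives
$$\int|\varphi_K|\,d\mu\le\Big\{\frac{(e/q)^{d/2}a^{-d}}{v_dJ^d}\Big\}^{1/q}=\Big(\frac{2\pi}{d\,v_d^{2/d}}\Big)^u=:\beta_d,$$
and $\beta_d\to e^{-u}$. Also $\mathrm E\{\int KG-G(0)\}^2=\int|1-\varphi_K|^2d\mu$. By Lemma 1 and Minkowski's inequality, the first term of (7.8) is at least
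$$\gamma^2(1-\beta_d-2\epsilon)_+^2=\frac{(1-\epsilon)^2a_n^2}{4\pi eu(1+\epsilon)^2}(1-\beta_d-2\epsilon)_+^2.$$
Take the limits and maximize over $u$.

*Upper bound in (3.5).* Let $a=(1+\epsilon)a_n$, and let $K$ be the uniform density on the centered ball of volume $a^d$. Estimate $m(x)$ by the mean response in the translate of this ball to $x$, and by zero if it contains no design point.

Let $p_x$ be the volume of the part of this window inside the cube, and let $\bar m(x)$ be the average of $m$ over that part. Conditioning on the binomial number of points in the window shows that the mean squared error is at most
$$\{\bar m(x)-m(x)\}^2+(3+2\sigma^2)/(np_x).$$
For fixed $d$ this bound is uniformly $O(a_n^2)$. The points whose window meets the boundary have measure $O(a_n)$, so they are negligible.

Elsewhere, the second term is $(3+2\sigma^2)(1+\epsilon)^{-d}a_n^2$ and $\bar m=K*m$. Extend $m$ by reflection. Since $K*\psi_k=\varphi_K(k/2)\psi_k$, (7.6) bounds the integrated squared bias by
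$$\sup_{\xi\ne0}\frac{\{1-\varphi_K(\xi)\}^2}{4\pi^2|\xi|^2}=s^2\sup_{t>0}\frac{\{1-\mathrm E\cos(tZ_d)\}^2}{t^2}.$$
Here $s^2=a^2v_d^{-2/d}/(d+2)$ is the variance of one coordinate under $K$, and $Z_d$ is that coordinate divided by $s$.

As $d\to\infty$, $s^2/a^2\to1/(2\pi e)$ and $Z_d$ converges in law to $N(0,1)$. Moreover, $0\le1-\mathrm E\cos(tZ_d)\le\min(t^2/2,2)$. The last supremum therefore tends to $\sup_t(1-e^{-t^2/2})^2/t^2=\kappa/2$. This proves (3.5). $\square$

PROOF OF THEOREM 6. The $f_j$ are orthogonal, and $M=O(\log^2N)$. Given the first part of the sample, $f_N^*$ is unbiased for the projection of $f$ on their span. Its conditional integrated variance is at most $M\|f\|_\infty/N_2$. Hence, for every real function $w$ that is constant on each shell and zero off the shells,
$$\mathrm E\|f_N^*-f\|_2^2\le\int(1-w)^2|\varphi_f|^2+\frac1{N_1}\int w^2+O\Big(\frac{\log^3N}N\Big).\tag{7.9}$$

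Let $\Lambda(|\xi|)$ be the Fourier transform of the uniform law on the unit sphere. For $d\ge2$, we have $\Lambda(t)<1$ for $t>0$, $1-\Lambda(t)\sim2\pi^2t^2/d$ as $t\to0$, and $\Lambda(t)\to0$ as $t\to\infty$. Thus $1-\Lambda(t)\ge c\min(1,t^2)$ for some $c>0$, and $\log\{1-\Lambda(e^s)\}$ is uniformly continuous in $s$.

If $Z$ has the spherically symmetric density $K$, then
$$\varphi_K(\xi)=\mathrm E\Lambda(|Z||\xi|),\qquad P(|Z|\le t)\le\|K\|_2(v_dt^d)^{1/2}.\tag{7.10}$$
So $1-\varphi_K$ varies by a factor $1+o(1)$ on each shell, uniformly over shells and kernels.

The infimum in the theorem tends to zero, so we may restrict attention to kernels with $\mathrm{MISE}_n(K,f)\le1$. By (2.2),
$$\int(1-\varphi_K)^2|\varphi_f|^2+\frac{\|K\|_2^2}n\le\mathrm{MISE}_n(K,f)+\frac{\|f\|_2^2}n.\tag{7.11}$$
These kernels therefore have $\|K\|_2^2=O(N)$. Taking $t=N^{-3/4}$ in (7.10) shows that $\sup_{|\xi|\ge N}|\varphi_K(\xi)|\to0$ uniformly over them.

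On each shell, let $w$ be the infimum of $\varphi_K$ if that infimum exceeds $\eta$, and zero otherwise. Then $\int w^2\le r_d\|K\|_2^2$ by Theorem 3. The preceding estimates give
$$1-w\le\{\lambda+o(1)\}(1-\varphi_K)\qquad\text{for }|\xi|>1/N.$$
The ball $|\xi|\le1/N$ contributes $O(N^{-d})$ to (7.9). Since $r_d/N_1\le\{1+o(1)\}/n$, (7.9) and (7.11) yield, uniformly in $K$,
$$\mathrm E\|f_N^*-f\|_2^2\le\{\lambda^2+o(1)\}\,\mathrm{MISE}_n(K,f)+O(N^{-1}\log^3N).$$

It remains to show that the last term is negligible. Let $t$ be a median of $|Z|$. By (7.10), $\|K\|_2^2\ge(4v_dt^d)^{-1}$ and
$$1-\varphi_K(\xi)\ge(c/2)\min(1,t^2)\min(1,|\xi|^2).$$
The left-hand side of (7.11) is thus at least $c_f\{\min(1,t^4)+(nt^d)^{-1}\}$, where $c_f>0$ does not depend on $K$. Consequently $\inf_K\mathrm{MISE}_n(K,f)$ is at least of order $N^{-4/(d+4)}$, which dominates $N^{-1}\log^3N$. $\square$
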